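# Sharp Bounds on the Information Gained About a Parameter from the nth Observation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A parameter θ determines the common distribution of independent observations $Y_1,Y_2,\ldots$. We ask how much information about θ the $n$th observation can add to its predecessors when all that is known about the family is its local entropy in the Hellinger distance. We find the answer up to absolute constants, for every entropy profile and every $n$. The same formula gives the worst-case minimax risk of density estimation in relative entropy. No convexity, moment or likelihood ratio assumption is needed. In doubling dimension $D$ the answer is $(\frac12+o(1))D\ln D/n$, rather than the familiar $D/2n$. If likelihood ratios are at most $B\le e^D$, it is $(\frac12+o(1))D\ln\ln B/n$ for large $B$, whereas the classical bound has order $D\ln B/n$. We also find the optimal bound holding with high probability.

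## 1 Introduction

Suppose that an unknown parameter θ in a set Θ selects a distribution $P_\theta$, and that $Y^n=Y_1,\ldots,Y_n$ are drawn independently from it. Having seen $Y^{n-1}$, we announce a distribution for $Y_n$ and are charged its relative entropy distance from $P_\theta$. When θ has a prior distribution, the smallest possible average charge is the *instantaneous information gain* $I^\Delta(\Theta;Y^n)$. These gains add up to the mutual information $I(\Theta;Y^n)$.

Haussler and Opper [9] related the total gain to the geometry of Θ under the Hellinger distance. Suppose that the metric and information dimensions both equal $D$, and that relative entropy within the family is at most a constant $b$ times the squared Hellinger distance. They proved that $I(\Theta;Y^n)/\ln n\to D/2$. They deduced that $nI^\Delta(\Theta;Y^n)\to D/2$, *provided that this limit exists*. It is natural to ask what the geometry says about a single observation without that proviso, and without the constant $b$. How far above $D/2n$ can the gain rise?

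Two kinds of upper bound are available. The first divides a cumulative bound by $n$ [2, 7, 18], which loses a factor $\ln n$ in finite dimension. Versions based on Hellinger entropy also assume moment or density bounds [4, 10]. The second uses the estimators of Le Cam [13] and Birgé [5], whose squared Hellinger risk is $O(D/n)$ in doubling dimension $D$, and converts this to a relative entropy risk of $O(bD/n)$. Conditions permitting the conversion have been studied by Wong and Shen [16], by Jia, Polyanskiy and Wu [11], and by Kaji [12]. Recently Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [8] obtained optimal rates without such conditions for finite families and their convex hulls. In the convex case they localize in Hellinger distance and then use a covering theorem for convex sets.

Here we treat arbitrary families. Our approach is to pass from Hellinger distance to relative entropy one scale at a time, using an inequality that can be iterated without accumulating constant factors. This replaces $bD/n$ by $D\ln(1+\min\{b,D\})/n$. The dependence on $b$ improves exponentially, and the bound remains of order $1/n$ when $b$ is infinite. The remaining logarithm is necessary. To show this, we construct families in which rare observations carry information about many scales at once.

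The general result is Theorem 1 in Section 2, and Section 3 gives examples. Section 4 finds the exact leading constant in finite dimension, and Section 5 gives bounds that hold with high probability.

## 2 Basic Definitions and Main Result

We assume that the distributions $P_\theta$ have densities with respect to a common σ-finite measure. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. For distributions with densities $p$ and $q$, let

$$D_K(P\|Q)=\int p\ln\frac pq,\qquad h^2(P,Q)=1-\int\sqrt{pq}.$$

The Hellinger distance $h$ is a metric bounded by 1. Its square is convex in each argument, and $h^2(P^N,Q^N)\le Nh^2(P,Q)$ for product distributions. All distances in Θ refer to $h(\theta,\theta')=h(P_\theta,P_{\theta'})$. As in [9], we put $\Delta_K(\theta,\theta')=D_K(P_\theta\|P_{\theta'})$ and $\Delta_H=4h^2$.

The quantities of interest are

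$$I^\Delta(\Theta;Y^n)=I(\Theta;Y_n\mid Y^{n-1}),\qquad R_n=\inf_{\hat P}\sup_{\theta}\mathbb E_\theta D_K(P_\theta\|\hat P),$$

where $\hat P$ ranges over estimators based on $Y^{n-1}$. The first is a Bayes risk and the second is the corresponding minimax risk, so $I^\Delta(\Theta;Y^n)\le R_n$ for every prior.

**Definition 1** *Let $d=(d_0,d_1,\ldots)$ be a nondecreasing sequence of positive integers. A family has profile $d$ if, for every $k\ge0$, each subset of Θ of diameter at most $2^{-k}$ is a union of at most $2^{d_k}$ sets of diameter at most $2^{-k-1}$. For $2\le b\le\infty$, let $\mathcal F(d,b)$ consist of the families with profile $d$ that satisfy $\Delta_K\le b\Delta_H$. When $b=\infty$ this last condition is dropped.*

If $d_k=D$ for all $k$, we say that the family has *doubling dimension at most $D$*, and we write $\mathcal F(D,b)$. Define

$$\kappa_n=\min\{k\ge0:\ n4^{-k}\le d_k\},$$

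$$\psi_k=\min\Big\{b4^{-k},\ d_k4^{-k},\ \frac{d_k}{n}\Big\},\qquad \Psi_n(d,b)=\sum_{k\ge\kappa_n}\psi_k .$$

The number $4^{-\kappa_n}$ is the Le Cam–Birgé rate for squared Hellinger loss. The main theorem shows that for relative entropy every finer scale can contribute as well.

**Theorem 1** *For every profile $d$, every $2\le b\le\infty$ and every $n\ge1$,*

$$c\,\Psi_n(d,b)\ \le\ \sup_{\mathcal F(d,b)}\ \sup_{\text{priors}} I^\Delta(\Theta;Y^n)\ \le\ \sup_{\mathcal F(d,b)}R_n\ \le\ C\,\Psi_n(d,b).$$

We prove the upper bound first, through four lemmas. The first measures the cost of diluting an approximation to $P$.

**Lemma 1** *For any distributions $P,Q,U$ and any $0<a\le1$,*

$$D_K\big(P\,\|\,aQ+(1-a)U\big)\le D_K(P\|Q)+\min\{1,2h^2(P,U)\}\ln\frac1a .$$

Proof: We may assume that $D_K(P\|Q)$ is finite, so that $q>0$ almost surely under $P$. For $1\le s\le1/a$, consider the density $w_s=(q+(s-1)u)/s$. Then $w_{1/a}=aq+(1-a)u$, and wherever $q>0$,

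$$\ln\frac{w_{1/a}}{q}=\int_1^{1/a}\frac{u}{w_s}\,\frac{ds}{s}-\ln\frac1a .$$

By the Cauchy–Schwarz inequality,

$$\int_{q>0}\frac{pu}{w_s}\ge\Big(\int\sqrt{pu}\Big)^2=(1-h^2(P,U))^2.$$

Tonelli's theorem therefore gives

$$\mathbb E_P\ln\frac{w_{1/a}}q\ge-\big(1-(1-h^2(P,U))^2\big)\ln\frac1a .$$

Subtracting from $D_K(P\|Q)$ yields the result. □

For $Q=P$, the bound follows up to a constant from Lemma 5 of [9], and Audenaert [1] proved an analogue with total variation. Also related are the Hellinger bound on contraction coefficients of Ordentlich and Polyanskiy [15] and the integral formulas for relative entropy in [14]. What matters here is that $D_K(P\|Q)$ has coefficient one, so the lemma can be applied arbitrarily many times.

For a prior μ, write $M_\mu^N=\int P_\theta^N\,d\mu(\theta)$. For $0\le j\le J\le\infty$, put

$$\Phi_N(j,J)=\ln2\sum_{j\le k<J}(d_k+1)\min\{1,2N4^{-k}\}+5bN4^{-J},$$

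where the last term is omitted if $J=\infty$. In Lemmas 2–4 the family belongs to $\mathcal F(d,b)$.

**Lemma 2** *Every nonempty $S\subseteq\Theta$ of diameter at most $2^{-j}$ carries a discrete prior $\mu_S$ such that, for all $\theta\in S$, $N\ge1$ and $j\le J\le\infty$,*

$$D_K(P_\theta^N\|M^N_{\mu_S})\le\Phi_N(j,J).$$

Proof: Build a tree of nonempty sets, with root $S$ at depth $j$. A node at depth $k$ has diameter at most $2^{-k}$ and is the union of exactly $2^{d_k}$ children, repetitions being allowed. Choose a point $\theta_\nu$ in each node ν. Starting from a node, stop with probability $1/2$, and otherwise move to a uniformly chosen child and repeat. Let $\mu_\nu$ be the distribution of the point attached to the node where the walk from ν stops. The root gives $\mu_S$.

Fix $\theta\in S$ and a path $\nu_j,\nu_{j+1},\ldots$ of nodes containing θ. Write $M_k=M^N_{\mu_{\nu_k}}$. Then

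$$M_k=a_kM_{k+1}+(1-a_k)U_k,\qquad a_k=2^{-d_k-1},\tag{1}$$

where $U_k$ is a mixture of distributions $P^N_{\theta'}$ with $\theta'\in\nu_k$. By convexity, $h^2(P_\theta^N,U_k)\le N4^{-k}$. Lemma 1 gives

$$D_K(P_\theta^N\|M_k)\le D_K(P_\theta^N\|M_{k+1})+(d_k+1)\min\{1,2N4^{-k}\}\ln2 .$$

Suppose that $J$ is finite. Since $\mu_{\nu_J}$ gives weight at least $1/2$ to $\theta_{\nu_J}$, Lemma 1 also gives

$$D_K(P_\theta^N\|M_J)\le N\Delta_K(\theta,\theta_{\nu_J})+2N4^{-J}\ln2\le5bN4^{-J}.$$

Adding these inequalities proves the claim.

For $J=\infty$, fix $i>j$, replace $M_i$ by $P_\theta^N$, and use (1) to recompute the mixtures at depths $i-1,\ldots,j$. The same inequalities show that the resulting distribution $M_j^{(i)}$ satisfies $D_K(P_\theta^N\|M_j^{(i)})\le\Phi_N(j,\infty)$. Its total variation distance from $M_j$ is at most $2^{j-i}$. The claim follows by lower semicontinuity of relative entropy as $i\to\infty$. □

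To turn a prior into an estimator we use the *progressive mixture* [2, 7, 18]. This is the average $\bar P$ of the Bayes predictive distributions after $0,1,\ldots,N-1$ observations. Convexity and the chain rule give

$$\mathbb E_\theta D_K(P_\theta\|\bar P)\le\frac1N D_K(P_\theta^N\|M_\mu^N).\tag{2}$$

As in [8], we apply it after locating θ in Hellinger distance. The next lemma is the Le Cam–Birgé construction in the form that we need. It rests on the following theorem on tests [6, 13]. For distinct $P$ and $Q$ there is a test between them, based on $m$ independent observations, that prefers $Q$ with probability at most $\exp(-mh^2(P,Q)/4)$ whenever the true distribution is within $h(P,Q)/4$ of $P$. The same test satisfies the symmetric statement.

**Lemma 3** *There is an estimator $\tilde\theta$ based on $Y^m$, taking finitely many values, such that for all θ and all $1\le j\le\kappa_m-6$,*

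$$\Pr\nolimits_\theta\big(h(\tilde\theta,\theta)>2^{-j-1}\big)\le2\exp(-m4^{-j}/128).$$

Proof: We may assume that $\kappa=\kappa_m\ge7$. Put $\epsilon=2^{-\kappa}$, so that $1\le d_{\kappa-1}<4m\epsilon^2$. Take a maximal set of points whose mutual distances exceed ε. This net is finite. Test every pair of its points. Let $\rho(s)$ be the largest distance from $s$ to a point preferred to $s$, or zero if there is none, and let $\tilde\theta$ minimize ρ.

Choose a net point $s_0$ within ε of θ. If $s_0\ne\tilde\theta$, one of them is preferred to the other. Hence $h(\tilde\theta,s_0)\le\rho(s_0)$.

For $l\ge4$, the number of net points within $2^{l+1}\epsilon$ of $s_0$ is at most

$$2^{(l+2)d_{\kappa-1}}\le\exp(4^lm\epsilon^2/8).$$

Each of these that is farther than $2^l\epsilon$ from $s_0$ is preferred to $s_0$ with probability at most $\exp(-4^lm\epsilon^2/4)$. Thus, for $i\ge4$,

$$\Pr(\rho(s_0)>2^i\epsilon)\le\sum_{l\ge i}e^{-4^lm\epsilon^2/8}\le2e^{-4^im\epsilon^2/8}.$$

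Outside this event, $h(\tilde\theta,\theta)\le2^{i+1}\epsilon$. Take $i=\kappa-j-2$. □

**Lemma 4** *Let $0\le m<n$, $N=n-m$ and $\kappa_m\le J\le\infty$. With the convention $d_{-1}=0$,*

$$NR_n\le12\,d_{\kappa_m-1}+\Phi_N(\kappa_m,J).$$

Proof: Write $\kappa=\kappa_m$. If $\kappa=0$, apply (2) to $\mu_\Theta$. Otherwise let $j_0=\max\{0,\kappa-6\}$. Put $S_0=\Theta$, and for $1\le j\le j_0$ let $S_j$ be the closed ball of radius $2^{-j-1}$ about $\tilde\theta$. Let μ be the mixture of the priors $\mu_{S_j}$ with weights proportional to $2^j$. The weight of $\mu_{S_j}$ is at least $2^{j-j_0-1}$.

Let $j^*$ be the largest $j$ with $\theta\in S_j$. Since $m4^{-\kappa}>1/4$, Lemma 3 gives

$$\mathbb E(j_0-j^*)\le\sum_{j=1}^{j_0}2\exp(-8\cdot4^{j_0-j})\le1 .$$

In particular, $\mathbb E(\kappa-j^*)\le7$. Conditionally on $Y^m$, Lemma 2 gives

$$D_K(P_\theta^N\|M_\mu^N)\le(j_0-j^*+1)\ln2+(\kappa-j^*)(d_{\kappa-1}+1)\ln2+\Phi_N(\kappa,J).$$

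The first two terms have total expectation at most $16d_{\kappa-1}\ln2\le12d_{\kappa-1}$. Now apply (2) to the observations $Y_{m+1},\ldots,Y_{n-1}$. □

To obtain the upper bound of Theorem 1, take $m=\lfloor n/2\rfloor$. Then $n/2\le N\le n$ and $\kappa_n-1\le\kappa_m\le\kappa_n$. Let $J$ be the first $k\ge\kappa_n$ with $\psi_k=b4^{-k}$, or ∞ if there is none. In Lemma 4, each summand with $\kappa_n\le k<J$ is at most $4n\psi_k$. The final term, if present, is at most $5n\psi_J$. The remaining terms total at most $14d_{\kappa_n-1}$, and

$$d_{\kappa_n-1}\le4n4^{-\kappa_n}\le4n\psi_{\kappa_n}.$$

Hence $R_n\le C\Psi_n(d,b)$.

We turn to the lower bound. It uses families that all have the same Hellinger geometry but release information at different times. Let

$$\Theta=\prod_{k\ge1}\{0,1\}^{d_k},$$

with the uniform prior, and write $\theta_{\le k}$ for the first $k$ blocks of θ. Choose positive integers $\ell_1,\ell_2,\ldots$, and put $q_k=2^{\ell_k}$ and $\eta_k=1/(100q_k)$.

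An observation has *level* $k\ge1$ with a probability $p_k$ specified below, and is otherwise blank. An observation of level $k$ is a triple $(k,f,Z)$. Here $f$ is a fresh, uniformly random function from the possible values of $\theta_{\le k}$ to $\{0,1\}^{\ell_k}$. With probability $1-\eta_k$ the string $Z$ is the hash value $f(\theta_{\le k})$, and otherwise it is an independent uniform string. The observation space is countable.

Suppose that $\theta_{\le k}\ne\theta'_{\le k}$. The function $f$ separates them with probability $1-1/q_k$. In that case the two distributions of $Z$ have affinity $\int\sqrt{pq}$ at most $2\sqrt{\eta_k/q_k}+\eta_k\le0.105$. So, conditionally on level $k$, the value of $h^2$ is a number $\gamma_k\in[0.44,1]$ that does not depend on the pair. Set $p_k=\frac34 4^{-k}/\gamma_k$. Then

$$\tfrac34\,4^{-k}\le p_k\le2\cdot4^{-k},\qquad\sum_{l\ge k}p_l\le\tfrac83\,4^{-k},\tag{3}$$

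and in particular $\sum_{k\ge1}p_k<1$. If θ and θ′ first differ in block $k$, then

$$h^2(\theta,\theta')=\sum_{l\ge k}p_l\gamma_l=4^{-k}.\tag{4}$$

The family therefore has profile $d$, whatever the lengths $\ell_k$.

Likelihood ratios at level $k$ are at most $100q_k^2$. The conditional relative entropy at that level is thus at most $(1-1/q_k)\ln(100q_k^2)\le8\ell_k\gamma_k$. It follows that *the family belongs to $\mathcal F(d,b)$ whenever all $\ell_k\le b/2$.*

Fix $1\le j\le k$ and a finite sample. Let $W$ consist of blocks $j,\ldots,k$ of θ, which contain $G_{j,k}=d_j+\cdots+d_k$ bits. Let $X$ list the noiseless hash values of the observations of level at least $j$, and let $T_j$ be its total length in bits. Let $V$ consist of $\theta_{\le j-1}$ together with the levels, functions and noise variables of all observations in the sample. The sample is a function of $(V,X)$, and $T_j$ depends only on the levels.

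**Lemma 5** *A list of at most Λ values determined by $(V,X)$ contains $W$ with conditional probability, given $V$, at most $\Lambda\,2^{T_j-G_{j,k}}$.*

Proof: Given $V$, the variable $W$ is uniform and $X$ has at most $2^{T_j}$ values. The union of the corresponding lists has at most $\Lambda2^{T_j}$ elements. □

The next lemma uses the collision argument from privacy amplification [3].

**Lemma 6** *Let $g(\ell)=\max\{\ell/5,\ \ell\ln2-1\}$. With $T_j$ computed from $Y^{n-1}$,*

$$I^\Delta(\Theta;Y^n)\ge\sum_{k\ge1}p_k\,g(\ell_k)\max_{1\le j\le k}\Pr(T_j+\ell_k\le G_{j,k}).$$

Proof: The levels and functions are observed and are independent of θ. Condition on all $n$ levels. Since information is nonnegative, it suffices to show that $I(\Theta;Z\mid f,Y^{n-1})\ge g(\ell_k)$ when $Y_n=(k,f,Z)$ and $T_j+\ell_k\le G_{j,k}$. Write $q=q_k$ and $\eta=\eta_k$.

Apply Lemma 5 to the most probable value of $W$ given $(V,X)$. It shows that two copies of $W$, conditionally independent given $(V,X)$, agree with probability at most $1/q$. Their hash values under the new function $f$ then agree with probability at most $(2-1/q)/q$. Conditioning reduces entropy, and mixing with a uniform distribution increases it. So Jensen's inequality gives

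$$H(Z\mid f,Y^{n-1})\ge H\big(f(\theta_{\le k})\mid f,V,X\big)\ge\ln q-\ln(2-1/q).$$

By Fano's inequality, $H(Z\mid f,\Theta)\le\eta\ln(eq/\eta)\le0.04$. For $\ell_k=1$ the difference of the two entropies is at least $\ln(4/3)-0.04>1/5$. For $\ell_k\ge2$ it is at least $\ell_k\ln2-0.74\ge g(\ell_k)$. □

It remains to choose the lengths. Write $\kappa=\kappa_n$ and $\beta_k=\min\{b,d_k\}$. Let $v$ be the first $k\ge0$ with $n4^{-k}\le d_k/\beta_k$. Then $v\ge\kappa$, and since $d_k/\beta_k$ is nondecreasing,

$$\Psi_n(d,b)=\frac{\sigma}{n}+\tau,\qquad\text{where}\quad\sigma=\sum_{\kappa\le k<v}d_k,\quad\tau=\sum_{k\ge v}\beta_k4^{-k}.\tag{5}$$

We attain each term separately.

For τ, take $\ell_k=\max\{1,\lfloor\beta_k/2\rfloor\}$, so that $\beta_k/4\le\ell_k\le\min\{b/2,d_k\}$. Let $k\ge v+2$, so that $n4^{-k}\le d_k/(16\beta_k)$. If $d_k\le b$, then (3) gives $\Pr(T_k>0)\le1/6$. If $d_k>b$, then $\ell_k\le d_k/2$ and

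$$\mathbb ET_k\le\tfrac83\,n4^{-k}\cdot\tfrac b2\le d_k/12 .$$

In both cases $\Pr(T_k+\ell_k\le d_k)\ge5/6$. Lemma 6, with $j=k$, gives

$$I^\Delta(\Theta;Y^n)\ge c\sum_{k\ge v+2}\beta_k4^{-k}\ge c\tau/16 .$$

For $\sigma/n$, assume that $v>\kappa$. For $\kappa\le k<v$, the number $x_k=d_k4^k/n$ lies in $[1,\beta_k)$, and in particular $d_k\ge2$. For these $k$ take $\ell_{k+3}=\max\{1,\lfloor x_k/2\rfloor\}$, and let all other lengths be 1. Then

$$x_k/4\le\ell_{k+3}\le\min\{x_k,\ b/2,\ d_k/2\}.$$

Put $j=\kappa+3$. Since $n4^{-v}\le d_\kappa/4\le\sigma/4$, (3) gives

$$\mathbb ET_j\le\sum_{\kappa\le k<v}2n4^{-k-3}x_k+\tfrac83\,n4^{-v-3}\le\frac\sigma{32}+\frac\sigma{96}=\frac\sigma{24}.$$

So $T_j\le\sigma/4$ with probability at least $5/6$. Consider the indices $k<v$ with $d_\kappa+\cdots+d_k\ge\sigma/2$. Their values $d_k$ add up to at least $\sigma/2$. Each of them satisfies $G_{j,k+3}-\ell_{k+3}\ge\sigma/4$, so level $k+3$ contributes at least $c4^{-k}x_k=cd_k/n$ in Lemma 6. Thus $I^\Delta(\Theta;Y^n)\ge c\sigma/n$.

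By (5), one of these two families gives the lower bound. Theorem 1 is proved. □

## 3 Examples

Consider first a constant profile $d_k=D$, and put $\beta=\min\{b,D\}$. For $n\ge D$ we have $v-\kappa=\log_4\beta+O(1)$ in (5), and τ has order $D/n$. Hence

$$\Psi_n(D,b)\asymp\frac{D\ln(1+\min\{b,D\})}{n},\tag{6}$$

and the upper bound also holds for $n<D$. Every family of finite doubling dimension can therefore be estimated in relative entropy at rate $1/n$.

This covers any family indexed by a subset of a Euclidean space for which $h(\theta,\theta')$ lies between two constant multiples of a positive power of $\|\theta-\theta'\|$. The densities may have singularities and moving supports. For the uniform distributions on $[\theta,\theta+1]$, $0\le\theta\le1$, we have $h^2=|\theta-\theta'|$, although $\Delta_K$ is infinite between any two distinct members.

The improvement from $b$ to $\ln b$ requires estimates outside the family. To see this, use the construction above with $d_k=D$ and $\ell_k=1$, but with $\eta_k=e^{-b}$, where $6\le b<\infty$. Equations (3) and (4) remain valid. When $f$ separates two parameters, the conditional relative entropy is $(1-\eta_k)\ln((2-\eta_k)/\eta_k)$ and the conditional value of $h^2$ lies in $[0.895,1]$. Therefore

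$$\tfrac b2\,h^2\le\Delta_K\le b\Delta_H .$$

For $n\ge D$, let $k$ be the first index with $n4^{-k}\le D/16$. Then $T_k\le D/2$ with probability at least $2/3$. By Lemma 5, any estimate of θ is wrong in block $k$ with probability at least $1/3$. So every estimator with values in this family, including maximum likelihood, has worst-case risk at least $cbD/n$.

For growing profiles, Theorem 1 gives an exact condition for uniform consistency. It was already known that total boundedness alone is insufficient [10].

**Corollary 1** *If $\sum_kd_k4^{-k}<\infty$, then $R_n\to0$ uniformly over all families with profile $d$. Otherwise there is a family with profile $d$, and a prior, for which $I^\Delta(\Theta;Y^n)=\infty$ for every $n$.*

Proof: The first claim holds because $\kappa_n\to\infty$. For the second, take $b=\infty$ and use the family that attains τ, which does not depend on $n$. □

For instance, let $d_k=\lceil2^{\alpha k}\rceil$ with $\alpha>0$. This corresponds to entropy of order $\epsilon^{-\alpha}$ at scale ε. For fixed finite $b$, Theorem 1 returns the usual rate $n^{-2/(2+\alpha)}$. For $b=\infty$, the worst-case risk has order $n^{-(1-\alpha/2)}$ when $\alpha<2$, and is infinite when $\alpha\ge2$.

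## 4 Information gain and dimension

We now find the leading constant in (6). It is attained by a single family at arbitrarily large sample sizes.

**Theorem 2** *Let $\beta=\min\{b,D\}$ exceed a suitable absolute constant.*

1. *For every family in $\mathcal F(D,b)$, every prior and every $n$,*
$$nI^\Delta(\Theta;Y^n)\le nR_n\le\frac D2\big(\ln\beta+\ln\ln\beta+C\big).$$

2. *There is a family in $\mathcal F(D,b)$, with likelihood ratios at most $e^\beta$, and a prior, such that*
$$\lim_{n\to\infty}\frac{I(\Theta;Y^n)}{\ln n}=\frac D2
\quad\text{and}\quad
\limsup_{n\to\infty}nI^\Delta(\Theta;Y^n)\ge\frac D2\big(\ln\beta-3\ln\ln\beta-C\big).$$

Proof: Write $\lambda=\ln\beta$. For part (1), apply Lemma 4 with $m=\lfloor n/\lambda\rfloor$. We have

$$n4^{-\kappa_m}\le\lambda(m+1)4^{-\kappa_m}\le2\lambda D.$$

Let $v$ be the first $k\ge\kappa_m$ with $n4^{-k}\le D/\beta$. Then $v-\kappa_m\le\log_4(8\lambda\beta)$. If $b\le D$, take $J=v$, so that the final term of $\Phi_N$ is at most $5D$. If $b>D$, take $J=\infty$, so that the terms with $k\ge v$ total at most $4D$. In either case,

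$$\Big(1-\frac1\lambda\Big)nR_n\le17D+\frac{D+1}2\ln(8\lambda\beta).$$

Since $\beta\le D$, part (1) follows.

For part (2), put

$$\ell=\lfloor\beta/\lambda^2\rfloor,\qquad r=\lfloor\log_4(\ell/\lambda)\rfloor .$$

For large β we have $5\le r\le\lambda$ and $r\ln2=\frac12(\lambda-3\ln\lambda)+O(1)$. Use the construction of Section 2, with $\ell_k=\ell$ when $r$ divides $k$ and $\ell_k=1$ otherwise. The family lies in $\mathcal F(D,\beta)$, and its likelihood ratios are at most $100\cdot4^\ell\le e^\beta$. By (4), its metric and information dimensions are both $D$. The first limit is then the result of [9] stated in the introduction.

Let $k$ be a large multiple of $r$, and put

$$j=k-r+1,\qquad n=\Big\lfloor\frac{(r-4)D}{\ell p_k}\Big\rfloor .$$

Then $G_{j,k}=rD$, and (3) gives $n4^{-k}\le\frac43rD/\ell$. Level $k$ contributes at most $(r-4)D$ to $\mathbb ET_j$. The levels of length 1 contribute at most

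$$\tfrac83\,n4^{-j}\le r4^rD/\ell\le D .$$

The levels of length ℓ beyond $k$ contribute at most

$$\tfrac83\,n4^{-k-r}\ell\le4r4^{-r}D\le D .$$

Thus $\mathbb ET_j\le(r-2)D$. Since $T_j$ is a sum of independent variables in $[0,\ell]$, its variance is at most $\ell rD$. Chebyshev's inequality gives

$$\Pr\big(T_j>(r-1)D\big)\le\ell r/D\le1/\lambda .$$

As $\ell\le D$, Lemma 6 now yields

$$nI^\Delta(\Theta;Y^n)\ge np_k(\ell\ln2-1)(1-1/\lambda).$$

When $k\to\infty$, the right side tends to

$$(r-4)D\,(\ln2-1/\ell)(1-1/\lambda)\ge D(r\ln2-C).$$

This proves part (2). □

Oscillation of the normalized gain is known from the work of Wu and Verdú [17] on Cantor priors in Gaussian noise. Theorem 2 determines how high it can reach: $(1+o(1))\ln D$ times the value $D/2$ suggested by the mutual information.

Suppose that all likelihood ratios in a family are at most $B\ge16$. Lemma 5 of [9] then gives $\Delta_K\le(\ln B)\Delta_H$, and both parts of Theorem 2 apply with $b=\ln B$. Among such families of doubling dimension at most $D$, the supremum of $nR_n$ is therefore

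$$\big(\tfrac12+o(1)\big)\,D\,\ln\min\{D,\ln B\}$$

as $\min\{D,\ln B\}\to\infty$.

## 5 Bounds that hold with high probability

For families with $M$ members, Compton et al. [8] showed that the optimal worst-case loss at confidence $1-e^{-L}$ has order $L\ln M/n$. We give the corresponding result in terms of dimension alone. For $L\ge1$, let

$$\Gamma=\frac{DL}{n}\ln\Big(2+\frac DL\Big).$$

**Theorem 3** *Let estimators be based on $Y^n$.*

1. *Every family of doubling dimension at most $D$ has an estimator such that, for all θ,*
$$\Pr\nolimits_\theta\big(D_K(P_\theta\|\hat P)>C\Gamma\big)\le e^{-L}.$$

2. *If $n\ge D+L$, there is such a family for which every estimator satisfies, for some θ,*
$$\Pr\nolimits_\theta\big(D_K(P_\theta\|\hat P)>c\Gamma\big)>e^{-L}.$$

Proof: For part (1), put $s=\lceil16L\rceil$. If $n<2s$, use the fixed distribution $M^1_{\mu_\Theta}$. Its loss is at most $\Phi_1(0,\infty)\le CD\le C\Gamma$.

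Otherwise put $m=\lfloor n/2\rfloor$ and $N=\lfloor n/(2s)\rfloor$. Let $j$ be the largest positive integer with $m4^{-j}\ge4^6(D+L)$, or zero if there is none. In both cases

$$4^{-j}\le C(D+L)/n\le C\Gamma .$$

If $j=0$, let $S=\Theta$. If $j\ge1$, then $j\le\kappa_m-6$, and we let $S$ be the closed ball of radius $2^{-j-1}$ about the estimate of Lemma 3. The probability that $\theta\notin S$ is at most $2e^{-32L}\le e^{-L}/2$.

Take $s$ disjoint groups of $N$ observations from the rest of the sample. Form a progressive mixture from $\mu_S$ on each group, and let $\hat P$ be their average. Condition on a value of $Y^m$ for which $\theta\in S$. By Lemma 2 and (2), each progressive mixture has expected loss at most

$$\bar R=\frac{\Phi_N(j,\infty)}N\le\frac{CD}N\ln(2+N4^{-j})\le C\Gamma .$$

By the inequalities of Markov and Hoeffding, at least half of them have loss at most $4\bar R$, except with probability at most $e^{-s/8}\le e^{-L}/2$. Let $Q$ be the average of these, and let $U$ be the average of the others, if any. Then $D_K(P_\theta\|Q)\le4\bar R$. Since $U$ is a mixture over $S$, we have $h^2(P_\theta,U)\le4^{-j}$. Lemma 1 gives

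$$D_K(P_\theta\|\hat P)\le4\bar R+2\cdot4^{-j}\ln2\le C\Gamma .$$

For part (2), let $j$ and $k$ be the least integers with

$$n4^{-j}\le\max\{D,L\}/128,\qquad n4^{-k}\le L/512 .$$

Then $1\le j\le k-1$ and $4^{k-j}>D/L$. Thus $G=(k-j+1)D$ satisfies $G\ge2D$ and $G\ge cD\ln(2+D/L)$. Use the construction of Section 2 with all lengths equal to 1, except that an observation of level $k$ now reveals $\theta_{\le k}$ exactly. With $\gamma_k=1$, equations (3) and (4) still hold, and $p_k\ge cL/n$.

Let $E$ be the event that no observation has level $k-1$ or higher. By (3),

$$\Pr(E)\ge\Big(1-\frac L{48n}\Big)^n\ge e^{-L/24}.$$

On $E$ the modified level is absent, so Lemma 5 applies. If $L\ge D$, then $j=k-1$, and $T_j=0$ on $E$. Otherwise $\mathbb E(T_j\mid E)\le\frac83n4^{-j}\le D/48$. In either case

$$\Pr(T_j\le G/4\mid E)\ge23/24 .$$

If $\hat P$ gives level $k$ probability zero, its loss is infinite. Otherwise let $\hat Q$ be its conditional distribution on that level. The chain rule gives

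$$D_K(P_\theta\|\hat P)\ge p_k\ln\frac1{\hat Q(\theta_{\le k})}.$$

A loss of at most $p_k(G/4)\ln2$ therefore places $W$ in a list of at most $2^{G/4}$ values determined by the sample. When $E$ holds and $T_j\le G/4$, Lemma 5 bounds the conditional probability of this by $2^{-G/2}\le1/2$. Under the uniform prior, the loss thus exceeds $p_k(G/4)\ln2\ge c\Gamma$ with probability at least

$$\tfrac{23}{48}\,e^{-L/24}>e^{-L}.$$

The same must hold for some θ. □

## 6 Conclusion

Local Hellinger entropy alone bounds the instantaneous information gain and the minimax relative entropy risk, and Theorem 1 gives the best such bound up to constants. The result concerns the worst family with a given profile, and a particular family may be easier. For example, mixtures of $M$ fixed densities have doubling dimension $O(M)$ and risk $O(M/n)$ [8]. Our lower bounds use tree-like metrics, and it would be interesting to know which other geometries allow the extra logarithm. The estimators here also use the profile and are not designed for efficient computation. Adaptive and efficient versions remain to be found.
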